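\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath,amsthm}

\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Best Closed Loop Decay Rate of a Uniform Mass-Spring Chain
as a Function of the Controller Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A chain of $N\ge2$ unit masses and unit springs is actuated at one end
and observed at the other. We ask for the largest asymptotic decay rate
that a linear controller of order $m$ can give it. The problem is
nontrivial exactly when $N\le m\le 2N-2$. Throughout this range we prove
that the best rate lies between two absolute constant multiples of
$((m-N+1)/N)^2$. For $m=2N-2$ we find the optimal controller and prove
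that it is the unique global optimizer, that it is locally sharp, and
that its rate tends to $2\sqrt3$ as $N\to\infty$. Henrion and Overton
treated $N=m=2$. The known explicit solution of abscissa minimization
allows one affine constraint, whereas order $m$ imposes $2N-1-m$ of them.
\end{abstract}

\section{Problem Statement}

Place $N\ge 2$ unit masses on a line and join neighbors by unit springs.
There is no damping and both ends are free. The input is a force on the
first mass and the output is the position of the last. The transfer
function is $1/a_N(s)$, where
\[
a_N(s)=\prod_{j=0}^{N-1}\Big(s^2+4\sin^2\frac{j\pi}{n}\Big),\qquad n=2N .
\]
A controller of order $m$ is a pair of polynomials $(x,y)$, with $x$
monic of degree $m$ and $\deg y\le m$. The closed-loop poles are the
roots of
\[
p=a_Nx+y .
\]
Let $\alpha(p)$ be the abscissa of $p$, the largest real part of a root.
The decay rate is $-\alpha(p)$, and we study
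\[
\lambda_{\mathbb F}(N,m)=\sup_{(x,y)}\ \big(-\alpha(a_Nx+y)\big),
\]
the supremum being over controllers of order $m$ with coefficients in
$\mathbb F=\R$ or $\C$. It is nondecreasing in $m$, since $x$ and $y$ can
both be multiplied by $s+R$ with $R$ large. For $m<n$ the closed-loop
polynomials are the monic polynomials of degree $n+m$ whose remainder
modulo $a_N$ has degree at most $m$. This amounts to $2N-1-m$ affine
constraints.

For $N=m=2$, Henrion and Overton \cite{HO} proved that the controller
placing all six poles at $-\sqrt{15}/5$ is a sharp local minimizer of the
abscissa. Its global optimality, announced in \cite{HO}, follows from the
work of Blondel, G\"urb\"uzbalaban, Megretski and Overton \cite{BGMO},
who solved abscissa minimization under one affine constraint. For several
constraints there are results on the root patterns of extremal
polynomials \cite{Che,DRS,EGGO}, but we know of none that gives the size
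of the optimal rate for the chain. Our main result is that
\begin{equation}\label{law}
c\Big(\frac{m-N+1}{N}\Big)^2\le\lambda_\R(N,m)\le\lambda_\C(N,m)\le
C\Big(\frac{m-N+1}{N}\Big)^2
\end{equation}
whenever $N\le m\le 2N-2$. Here and below, $c$ and $C$ are positive
absolute constants that may change from line to line, and $f\asymp g$
means $cg\le f\le Cg$.

Section \ref{trivial} disposes of the orders $m<N$ and $m>2N-2$. Section
\ref{top} gives a controller of order $2N-2$ with a single closed-loop
pole. Sections \ref{bottom} and \ref{middle} construct controllers that
achieve the lower bound in (\ref{law}). Section \ref{exact} proves that
the controller of Section \ref{top} is the unique global optimizer of its
order and is sharp. Section \ref{upper} proves the upper bound in
(\ref{law}), and Section \ref{conclusions} collects some remarks.

\section{Low-Order and High-Order Controller Design}\label{trivial}

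If $m\ge 2N-1$, division by $a_N$ shows that every monic polynomial of
degree $n+m$ is a closed-loop polynomial. This is classical pole
placement, and $\lambda_{\mathbb F}(N,m)=\infty$.

For low orders it is convenient to put $s=2i\omega$. Let $T_j$ and $U_j$
be the Chebyshev polynomials. After rescaling $p$, $x$ and $y$ we have
\begin{equation}\label{omega}
p=ax+y,\qquad a(\omega)=\omega U_{n-1}(\omega),\qquad \deg y\le\deg x=m .
\end{equation}
The decay rate is now twice the least imaginary part of a root of $p$.
For $m<n$, the original controller is real if these roots are symmetric
under $\omega\mapsto-\bar\omega$. We use the form (\ref{omega}) here and
in Sections \ref{bottom}, \ref{middle} and \ref{upper}. We write
$F^*(\omega)=\overline{F(\bar\omega)}$, and $\C_-$ for the open lower
half-plane.

Suppose that the decay rate is positive. Then $Q=x/p$ has no pole in
$\overline{\C_-}$ and is $O(\omega^{-n})$ at infinity. On the real axis,
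\begin{equation}\label{V}
\Im Q=\frac{V}{|p|^2},\qquad
V=\frac{xp^*-x^*p}{2i}=\frac{xy^*-x^*y}{2i},\qquad \deg V\le 2m .
\end{equation}
The real polynomial $V$ is not zero, since otherwise $Q=Q^*$ would have no
poles at all. By Cauchy's theorem, $\int_\R f\,\Im Q=0$ for every real
polynomial $f$ of degree at most $n-2$. Hence
\begin{equation}\label{signs}
V\ \mbox{changes sign at least $n-1$ times on $\R$.}
\end{equation}
In particular $m\ge N$. For $m<N$ we conclude that
$\lambda_{\mathbb F}(N,m)=0$, the value given by $y=0$ and a stable $x$.
Lower bounds on the order of stabilizers of all-pole plants were studied
earlier in \cite{WLH}, and we claim no novelty for this one.

\section{Controller Design of Order $2N-2$}\label{top}

Let $m=2N-2$ and $D=2n-2$. Let $L(f)$ be the coefficient of $s^{-1}$ in
the expansion of $f/a_N$ at infinity. A monic $p$ of degree $D$ is a
closed-loop polynomial if and only if $L(p)=0$. As in \cite{HO} we try to
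put all the poles at one point $-\sigma$, which requires
\[
h(\sigma):=L\big((s+\sigma)^D\big)=0 .
\]
With $s=z-1/z$ and $z$ large, $a_N=s(z^n-z^{-n})/(z+1/z)$, so that
$1/a_N=s^{-1}(z^{1-n}+z^{-1-n})+O(s^{-3n})$. Inserting the Lagrange series
$z^{-k}=\sum_{l}(-1)^l\frac{k}{k+2l}\binom{k+2l}{l}s^{-k-2l}$ gives
\begin{equation}\label{h}
h(\sigma)=D!\sum_{l=0}^{N-1}(-1)^lc_l
\Big(\frac{n^2-1}{n-1+2l}-1\Big)\sigma^{n-1-2l},
\end{equation}
where $1/c_l=l!\,(n+l)!\,(n-1-2l)!$.

\begin{lemma}\label{real}
All roots of $h$ are real and simple. The largest one, $\sigma_N$,
satisfies $0<\sigma_N<2\sqrt3$ and tends to $2\sqrt3$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Put $\sigma=e^{-t}$, $u=4e^{2t}$, $X=u/(1+u)$ and
$Z(t)=\sum_l(-1)^lc_le^{(n-1+2l)t}$. Then
\begin{equation}\label{hZ}
h(\sigma)=D!\,\sigma^D\Big((n^2-1)\int_{-\infty}^tZ-Z(t)\Big).
\end{equation}
We have $Z=c_0e^{(n-1)t}\,{}_2F_1(1-N,\frac12-N;n+1;-u)$. By Pfaff's
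transformation the last factor is a multiple of
$(1+u)^{N-1}P_{N-1}^{(n,1/2)}(1-2X)$, where $P^{(n,1/2)}_{N-1}$ is a
Jacobi polynomial. It therefore has $N-1$ simple positive roots $u_i$,
which correspond to points $t_1<\dots<t_{N-1}$. Put $t_0=-\infty$ and
$t_N=\infty$. We show that the areas $\int_{t_{i-1}}^{t_i}|Z|$ increase
with $i$.

The ratio $c_l/c_{l-1}$ yields, with $\partial=d/dt$,
\[
\big((\partial+1)^2-n^2\big)Z+u\,(\partial-2n+2)(\partial-2n+3)Z=0 .
\]
After division by $1+u$, the coefficient of $Z'$ is $-2\gamma$, where
$\gamma=(2n-\frac32)X-1$ is increasing. Writing $Z=w\exp\int\gamma$, we
get $w''+\phi w=0$ with
\[
\phi=(1-X)\big((4n^2-2n-1)X-n^2\big)-\tfrac14X^2
\le n^2(1-X)(4X-1)\le\tfrac9{16}n^2 .
\]
Near $-\infty$ the function $w$ is positive and increasing, and it stays
so while $X\le\frac14$. Thus $X(t_1)>\frac14$. For $n\ge12$ this implies
\[
\gamma_i:=\gamma(t_i)\ge\max(4,\,3n/8).
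\]
For $n=4,6,8,10$ the same bound follows from
$1/u_1\le\sum_i1/u_i=(n-1)(n-2)/(4n+4)$. In particular
$\phi\le4\gamma_i^2$ everywhere.

The function $Z$ is an exponential times $\prod_j\sinh(t_j-t)$. Hence
$|Z|/\sinh(t_i-t)$ is log-concave on $(t_{i-1},t_i]$, and its logarithmic
derivative at $t_i$ is $Z''(t_i)/(2Z'(t_i))=\gamma_i$. Therefore
\[
\int_{t_{i-1}}^{t_i}|Z|\le|Z'(t_i)|\int_0^\infty e^{-\gamma_iv}\sinh v\,dv
\le\frac{16}{15}\,\frac{|Z'(t_i)|}{\gamma_i^2}.
\]
On the other side of $t_i$, Sturm comparison gives
\[
\int_{t_i}^{t_{i+1}}|Z|\ge|Z'(t_i)|\int_0^{\pi/(2\gamma_i)}
e^{\gamma_iv}\,\frac{\sin2\gamma_iv}{2\gamma_i}\,dv
=\frac{1+e^{\pi/2}}{5}\,\frac{|Z'(t_i)|}{\gamma_i^2},
\]
which is larger, since $(1+e^{\pi/2})/5>1.16$.

By (\ref{hZ}), $h(e^{-t_i})$ has the sign $(-1)^{i-1}$ for $1\le i<N$. By
(\ref{h}), $h$ has the sign $(-1)^{N-1}$ for small $\sigma>0$. So $h$ has
$N-1$ distinct positive roots. Being odd and of degree $2N-1$, it has
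only real simple roots, and $e^{-t_2}<\sigma_N<e^{-t_1}<2\sqrt3$.
Finally, $\phi\to\infty$ as $n\to\infty$, uniformly for $X$ in compact
subsets of $(\frac14,1)$. Hence $X(t_2)\to\frac14$, that is,
$e^{-t_2}\to2\sqrt3$.
\end{proof}

We define the real controller $(x_\star,y_\star)$ by the division
\begin{equation}\label{star}
(s+\sigma_N)^{4N-2}=a_Nx_\star+y_\star .
\end{equation}
For $N=2$ we have $h=20\sigma^3-12\sigma$, and we recover the controller
of \cite{HO}. For $N=3$ we have $h=252\sigma^5-480\sigma^3+130\sigma$ and
$\sigma_3\approx1.256$.

\section{Controller Design of Order $N$}\label{bottom}

We now show that
\begin{equation}\label{lowN}
\lambda_\R(N,N)\ge c/N^2 .
\end{equation}
A static gain separates the double pole at the origin, and a small dynamic
term then damps every mode.

Write $\omega=\cos\theta$ and $\psi=\pi/2-\theta$, and let
$\kappa=(-1)^N/(4n)$. Then $a=\cot\theta\sin n\theta$ and
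\[
a+\kappa=(-1)^{N+1}\Big(\tan\psi\,\sin n\psi-\frac1{4n}\Big).
\]
This even function of $\psi$ changes sign on $0<n\psi<\pi/3$ and on each
interval $|n\psi-j\pi|<\pi/3$, $1\le j<N$. This locates all $n$ of its
roots $\theta_j\in(0,\pi)$. They are at distance at least $c/n$ from one
another and from $\pi/2$, and at least $2\pi/(3n)$ from $0$ and $\pi$.
At each of them $|\cos n\theta|\ge\frac12$, and
\begin{equation}\label{slope}
\frac{da/d\theta}{n\cot\theta\cos n\theta}
=1+\frac{2\tan n\psi}{n\sin2\psi}\asymp1 .
\end{equation}
Indeed, the last fraction is positive and bounded at the two central
roots. At the others, $|\sin n\psi|\le\frac18$ and
$n|\sin2\psi|\ge\frac83$.

Consider the odd, real, strictly proper rational function
\[
g(\omega)=\frac{\omega\,T_n(\omega)}
{n\,\big(\cos^2\frac{\pi}{2n}-\omega^2\big)\,\big(T_n(\omega)+2\big)} .
\]
Its poles are the $N$ points
\[
\xi_k=\cos\vartheta_k,\qquad
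\vartheta_k=\frac{(2k-1)\pi-i\,\mathrm{arccosh}\,2}{n},\qquad 1\le k\le N,
\]
of the upper half-plane, together with their conjugates. Let $r_k$ be the
residue at $\xi_k$, and put
\[
G(\omega)=\omega\sum_{k=1}^N\frac{r_k}{\xi_k(\omega-\xi_k)} .
\]
Then $G+G^*=g$ and $\overline{G(-\bar\omega)}=-G(\omega)$. For
$\epsilon>0$ we take
\[
x=\prod_k(\omega-\xi_k),\qquad y/x=\kappa+2i\epsilon G .
\]
By the symmetry of $G$, this is a real controller of order $N$.

Fix a small absolute constant $\eta\le\frac1{10}$. Consider the disjoint
discs of radius $\eta/n$ about the points $\theta_j$ and $\vartheta_k$.
On them,
$|\cos^2\frac\pi{2n}-\omega^2|
=|\sin(\theta+\frac\pi{2n})\sin(\theta-\frac\pi{2n})|\asymp|\sin\theta|^2$.
Since $|T_n'(\xi_k)|=\sqrt3\,n/|\sin\vartheta_k|$, we obtain
$|r_k/\xi_k|\le C/(n^2|\sin\vartheta_k|)$. Also
$|\omega-\xi_k|\ge c|\sin\theta||\theta-\vartheta_k|$. So, on the discs
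about the $\theta_j$ and on the circles about the $\vartheta_k$,
\[
|G|\le C|\cot\theta|\sum_k
\frac1{n|\sin\vartheta_k|}\cdot\frac1{n|\theta-\vartheta_k|}
\le C|\cot\theta|,
\]
by the Cauchy--Schwarz inequality.

On the disc about $\vartheta_k$ we have $|\sin n\theta|\ge\sinh1.2$ and
$|\cot\theta|\ge\tanh(1.2/n)$, so $|a+\kappa|\ge c|\cot\theta|$. If
$\epsilon$ is a small absolute constant, Rouch\'e's theorem gives a root
of $p$ in this disc. It satisfies $\Im\omega\ge c/n^2$.

On the disc about $\theta_j$, write
\[
p/x=\big(a+\kappa+i\epsilon(G-G^*)\big)+i\epsilon g .
\]
Use the variable $n(\theta-\theta_j)$ and divide by $\cot\theta_j$. Then
$a+\kappa$, $G$, $G^*$ and $g$ are uniformly bounded analytic functions.
The first has a zero at the center with derivative of modulus $\asymp1$,
and $|g|$ is at most $C$ times its value at the center. The expression in
parentheses is real for real $\theta$, so it has a simple real zero
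$\theta_j'=\theta_j+O(\epsilon/n)$. Consequently $p$ has a root at
\[
\theta=\theta_j'-i\epsilon\,(1+O(\epsilon))\,
\frac{g}{da/d\theta}\Big|_{\theta_j}.
\]
By (\ref{slope}) the last quotient is positive and
$\asymp1/(n^2\sin\theta_j)$. Hence
$\Im\omega=-\sin(\Re\theta)\sinh(\Im\theta)\ge c\epsilon/n^2$ at this
root. We have found all $n+N$ roots of $p$, and (\ref{lowN}) follows.

\section{Intermediate-Order Controller Design}\label{middle}

Let $m=N+r$ with $r_0\le r\le N-2$, where $r_0$ is a large absolute
constant, and suppose that $M=3N-1-r$ is even. We show that
\begin{equation}\label{lowr}
\lambda_\R(N,N+r)\ge\tau:=\epsilon r^2/n^2
\end{equation}
for a small absolute constant $\epsilon>0$. We put $2r+1$ poles at the
three points $i\tau$ and $\pm1+i\tau$. The constraints then determine the
other $M$ poles, and we show that these stay near the line
$\Im\omega=\tau$.

Let $u=\omega-i\tau$, $k=\lfloor r/2\rfloor$ and $l=\lceil r/2\rceil$. We
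look for
\[
p=d(u)\,\Pi(u),\qquad d(u)=u^{2l+1}(1-u^2)^k,\qquad\deg\Pi=M .
\]
This $p$ has degree $n+m$. It has the form (\ref{omega}) if
$\oint pf\,d\omega/a=0$ on a large circle whenever $\deg f\le n-2-m$.
At infinity,
\[
\frac1a=\frac{2\sqrt{\omega^2-1}}{\omega}\,T_n
-2(\omega^2-1)\frac{U_{n-1}}{\omega}+O(\omega^{-3n}),
\]
and the middle term is a polynomial. Since $\deg(fT_n)<M$, it suffices to
have
\begin{equation}\label{orth}
\oint pF\,\frac{\sqrt{\omega^2-1}}{\omega}\,d\omega=0
\qquad\mbox{whenever }\deg F<M .
\end{equation}
Shrink the contour onto the polygonal line with vertices
$-1,\,-1+i\tau,\,1+i\tau,\,1$ and the pole at $\omega=0$. Up to a constant
factor, (\ref{orth}) becomes
\begin{equation}\label{orth2}
\int_{-1}^1\Pi Fw\,du+\E(\Pi F)=0,\qquad w(u)=u^{2l}(1-u^2)^{k+1/2}.
\end{equation}
The functional $\E$ has three parts. The first is the integral over
$-1<u<1$ against $w$ times
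\[
\frac{u}{u+i\tau}\Big(1+\frac{\tau^2-2i\tau u}{1-u^2}\Big)^{1/2}-1,
\]
a factor of modulus at most $4\tau/(|u|(1-u^2))$. The second is the
integral over the two vertical sides against
$d(u)\sqrt{1-\omega^2}/\omega$. The third is a point mass of modulus
$\pi|d(-i\tau)|$ at $u=-i\tau$.

\medskip\noindent{\bf Size of the perturbation.}
Let $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ be the $L^2(-1,1)$ norms
with weights $w$, $w/(1-u^2)$ and $w/(u^2(1-u^2))$. Note that
$\|F\|_2^2=\|F\|_1^2+\|F/u\|^2$. For polynomials $F,G$ of degree at most
$M$, we claim that
\begin{equation}\label{Ebound}
|\E(FG)|\le C\tau\|F\|_2\|G\|_1 .
\end{equation}
The polynomial $H=FGd/u^2$ has degree at most $3n$, and
\[
I:=\int_{-1}^1|H|(1-u^2)^{-1/2}du\le\|F\|_2\|G\|_1 .
\]
The first part of $\E(FG)$ is at most $4\tau I$. The Chebyshev
coefficients of $H$ are at most $I$ in modulus, so $|H|\le Cne^{Cr}I$ on
the discs of radius $r^2/n^2$ about $0$ and $\pm1$. At each center $H$
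vanishes to order at least $k$. By the Schwarz lemma,
$|H|\le Cne^{Cr}\epsilon^kI$ within distance $\tau$ of the centers. The
other two parts are therefore at most
$C\tau^{3/2}ne^{Cr}\epsilon^kI$. Since $n\sqrt\tau\le r$, this is at most
$C\tau I$ for small $\epsilon$, which proves (\ref{Ebound}).

\medskip\noindent{\bf The unperturbed problem.}
Let $P_j$ be the orthonormal polynomials for $w$. They are Jacobi
polynomials in $2u^2-1$, multiplied by $u$ if $j$ is odd. By the Jacobi
differential equation \cite[(4.24.2)]{Sze}, for even $j$ the function
$Y=\sin^{k+1}\theta\,\cos^l\theta\,P_j(\cos\theta)$ satisfies
\begin{equation}\label{jacobi}
-Y''+\Big(\frac{k(k+1)}{\sin^2\theta}+\frac{l(l-1)}{\cos^2\theta}\Big)Y
=(j+r+1)^2\,Y .
\end{equation}
For odd $j$ the same holds with $l(l+1)$ in place of $l(l-1)$. For
$j\le M$ the eigenvalue is at most $9N^2$. Applying the Rayleigh quotient
to the even and odd parts of $F$, we get
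\begin{equation}\label{schur}
\|F\|_2\le C(n/r)\|F\|\qquad(\deg F\le M).
\end{equation}

Write $P=P_M$ and let $u_1<\dots<u_M$ be its roots, none of which is zero.
The derivatives of $uP^2w$ and $P^2w/u$ have integral zero over $(-1,1)$.
By orthogonality, and since $2M+2r+2=3n$, this gives
\begin{equation}\label{Pnorm}
(2k+1)\|P\|_1^2=(2l-1)\|P/u\|^2=3n .
\end{equation}
By Gauss quadrature, the polynomials $P/(u-u_j)$ form an orthogonal basis
of the polynomials of degree less than $M$. Their squared norms, which we
call $1/\kappa_j$, equal $\int P'Pw/(u-u_j)$. Integrating the derivative
of $P^2w/(u-u_j)$ therefore gives $1/\kappa_j=-\int P^2w'/(u-u_j)$. Expand
$w'/(w(u-u_j))$ in partial fractions and use
$\int P^2w/(u-u_j)=\int P^2w/u=0$. The result is
\begin{equation}\label{kappa}
\frac1{\kappa_j}=\frac{(2k+1)\|P\|_1^2}{1-u_j^2}=\frac{3n}{1-u_j^2}.
\end{equation}

\medskip\noindent{\bf Location of the poles.}
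Put $\Pi=P+f$ with $\deg f<M$. By (\ref{Ebound}) and (\ref{schur}),
$|\E(ff^*)|\le C\epsilon\|f\|^2$. So for small $\epsilon$ the square linear
system (\ref{orth2}) has a unique solution $f$. By uniqueness and the
symmetry of (\ref{orth}), the roots of $p$ are symmetric under
$\omega\mapsto-\bar\omega$, and the controller is real. Taking $F=f^*$ in
(\ref{orth2}) gives $\|f\|_2\le C\epsilon\|\Pi\|_2$. Hence, by
(\ref{Pnorm}),
\begin{equation}\label{Pinorm}
\|\Pi\|_2^2\le4\|P\|_2^2\le Cn/r .
\end{equation}

Fix $v$ with $|\Im v|\ge\tau/2$, and let $S=\tau\sum_j|v-u_j|^{-1}$. Sturm
comparison in (\ref{jacobi}) shows that roots of $P$ of the same sign are
at least $\pi/(3N)$ apart in $\theta$. Such roots thus satisfy
$|u_i-u_j|\ge c(i-j)^2/n^2$, and
\begin{equation}\label{S}
S\le C+C\sum_{i\ge1}\min(1,\tau n^2/i^2)\le C(1+r\sqrt\epsilon).
\end{equation}
The polynomial
\[
G(u)=\sum_j\frac{\kappa_j}{v-u_j}\,\frac{P(u)}{u-u_j}
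\]
satisfies $\int fGw=f(v)/P(v)$. By (\ref{orth2}),
$\Pi(v)/P(v)-1=-\E(\Pi G)$.

To compute $\|G\|_1$, write $G=PG(\pm1)/P(\pm1)+(1\mp u)G_\pm$ in the
integral $\int|G|^2w/(1\mp u)$. The cross terms vanish because
$\deg G_\pm<M$, and Gauss quadrature is exact for $(1\mp u)|G_\pm|^2$.
Averaging over the two signs, and using (\ref{Pnorm}) and (\ref{kappa}),
\[
\|G\|_1^2=\frac{\|P\|_1^2}2\sum_\pm\Big|\frac{G(\pm1)}{P(\pm1)}\Big|^2
+\sum_j\frac{\kappa_j}{(1-u_j^2)|v-u_j|^2}
\le\frac{C}{n\tau^2}\Big(\frac{S^2}r+S\Big).
\]
With (\ref{Ebound}) and (\ref{Pinorm}) this yields
\[
|\Pi(v)/P(v)-1|^2\le C\big(S^2/r^2+S/r\big).
\]
By (\ref{S}) the right side is less than $1$ if $\epsilon$ is small and
$r_0$ is large. Hence $\Pi(v)\ne0$. Every root of $p$ therefore has
$\Im\omega\ge\tau/2$, which proves (\ref{lowr}).

\section{Global Optimality Certificate for Order $2N-2$}\label{exact}

The theorem of \cite{HO} is the last assertion of the following result in
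the case $N=2$.

\begin{theorem}\label{thm1}
Let $N\ge2$. Among all real or complex controllers of order $2N-2$, the
controller $(x_\star,y_\star)$ of (\ref{star}) is the unique global
minimizer of the abscissa. Thus $\lambda_{\mathbb F}(N,2N-2)=\sigma_N$,
which is less than $2\sqrt3$ and tends to $2\sqrt3$. Moreover, there is
$\tau_N>0$ such that
\[
\alpha(a_Nx+y)\ge-\sigma_N+\tau_N\|(x-x_\star,y-y_\star)\|
\]
for all such controllers near $(x_\star,y_\star)$, where $\|\cdot\|$ is
the Euclidean norm of the coefficients.
\end{theorem}

Given Lemma \ref{real}, the optimal value can be read off from
\cite{BGMO}. We give a direct argument that also yields uniqueness and
sharpness. It uses the Grace--Walsh--Szeg\H o theorem
\cite[Theorem 4.1]{Wag}: if $F$ is a symmetric multiaffine polynomial and
$\zeta_1,\dots,\zeta_D$ lie in an open or closed half-plane, then
$F(\zeta_1,\dots,\zeta_D)=F(\zeta_0,\dots,\zeta_0)$ for some $\zeta_0$ in
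that half-plane.

\begin{proof}
Write $p=\prod_j(s+\sigma_N+\zeta_j)$ and $F(\zeta)=L(p)$, so that the
constraint is $F(\zeta)=0$. On the diagonal, $F$, $\partial_jF$ and
$\partial_i\partial_jF$ ($i\ne j$) are positive multiples of $h$, $h'$ and
$h''$ at $\sigma_N+\zeta_0$. By Lemma \ref{real} and the theorem just
quoted, $F\ne0$ when all $\Re\zeta_j>0$, and the two derivatives are
nonzero when all $\Re\zeta_j\ge0$. The first fact is global optimality.

Suppose that $F(\zeta)=0$ and all $\Re\zeta_j\ge0$. If one real part were
positive, we could move the other variables slightly to the right and
solve $F=0$ for that one, contradicting optimality. So all $\zeta_j$ are
imaginary. If $\partial_iF/\partial_jF$ were not a positive number, we
could move $(\zeta_i,\zeta_j)$ along $F=0$ so as to make both real parts
positive, which we have just excluded. Now
\[
\partial_iF/\partial_jF=(\beta+\zeta_j)/(\beta+\zeta_i),
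\]
where $\beta$ depends only on the other variables. We have $\Re\beta>0$,
because $\partial_iF$ does not vanish for $\Re\zeta_j\ge0$. The ratio is
therefore positive only if $\zeta_i=\zeta_j$. So all $\zeta_j$ are equal,
and they are zero because $h$ has only real roots. This proves uniqueness.

For small $\zeta$, the constraint reads
$\ell_1e_1+\ell_2e_2=O(|\zeta|^3)$. Here $e_j$ are the elementary
symmetric functions, $\ell_1,\ell_2>0$, and implied constants may depend
on $N$. Thus $e_1=O(|\zeta|^2)$. All coefficients of $p-(s+\sigma_N)^D$,
and hence of $x-x_\star$ and $y-y_\star$, are then $O(|\zeta|^2)$. Taking
real parts and using $2e_2=e_1^2-\sum\zeta_j^2$, we find
\[
\ell_1\sum_j\Re\zeta_j+\frac{\ell_2}2\sum_j
\big((\Im\zeta_j)^2-(\Re\zeta_j)^2\big)=O(|\zeta|^3).
\]
Since $\Re\zeta_j\ge|\Re\zeta_j|-2(\alpha(p)+\sigma_N)$, it follows that
$|\zeta|^2=O(\alpha(p)+\sigma_N)$, as required.
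\end{proof}

\section{Near-Optimality Certificate for Orders $N$ to $2N-2$}\label{upper}

We now show that no controller improves on the designs of Sections
\ref{bottom} and \ref{middle} by more than a constant factor.

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ such that, for all $N\ge2$ and
$N\le m\le2N-2$,
\[
c\Big(\frac{m-N+1}{N}\Big)^2\le\lambda_\R(N,m)\le\lambda_\C(N,m)\le
C\Big(\frac{m-N+1}{N}\Big)^2 .
\]
\end{theorem}

Put $r=m-N$. By monotonicity in $m$, the lower bound follows from
(\ref{lowN}) if $r\le r_0$, and otherwise from (\ref{lowr}) applied to $r$
or $r-1$.

For the upper bound, put $q=2r+1$. Take a complex controller in the form
(\ref{omega}), and let $\sigma$ be the least imaginary part of a root of
$p$. We may assume $\sigma>0$, and we must show that $\sigma\le Cq^2/n^2$.
By Theorem \ref{thm1} and monotonicity, $\sigma<\sqrt3$.

The proof compares two estimates near the highest natural frequency
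$\omega\approx1$. The first says that $|p'/p|\ge cn^2/q$ at a point whose
distance from $1$ is of order $q^2/n^2$. The second says that, if $\sigma$
is much larger than $q^2/n^2$, then $p$ has at most $Cn\sqrt\delta$ roots
within distance $\delta$ of $1$. This forces $|p'/p|\le Cn/\sqrt\sigma$ at
the same point.

\medskip\noindent{\bf Two slowly varying functions.}
Let $F\not\equiv0$ be rational with no pole in $\overline{\C_-}$. Define
$F^\#$ on $\C_-$ by letting $\log F^\#$ be the Poisson integral of
$\log|F|$. Equivalently, $F^\#$ is the modulus of the function obtained by
reflecting the zeros of $F$ out of $\C_-$. Thus $|F|/F^\#$ is the modulus
of a finite Blaschke product. The next lemma rests on a rational case of
the factorization of generalized Nevanlinna functions \cite{DLLS}, which
we prove directly.

\begin{lemma}\label{tame}
If in addition $\Im F\ge0$ on $\R$ and $F=O(\omega^{2r})$ at infinity,
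then $F$ has at most $r$ zeros in $\C_-$, and
\begin{equation}\label{grad}
|\nabla\log F^\#(\omega)|\le q/|\Im\omega| .
\end{equation}
\end{lemma}

\begin{proof}
For $\epsilon>0$, the argument of $F+i\epsilon$ on $\R$ lies in $(0,\pi)$.
By the argument principle, $F+i\epsilon$ has at most $r$ zeros $\xi$ in
$\C_-$. Let $R_\epsilon$ be the positive multiple of
$\prod(\omega-\xi)(\omega-\bar\xi)$ whose coefficient vector has norm one.
The argument of $(F+i\epsilon)/R_\epsilon$ is a bounded harmonic function
on $\C_-$, so it lies in $(0,\pi)$ there. Letting $\epsilon\to0$ along a
subsequence, we obtain $F=RF_0$, where $R$ is a real polynomial of degree
at most $2r$ and $\Im F_0\ge0$ in $\C_-$. So $F_0$ has no zero or pole in
$\C_-$, and $|F_0'/F_0|\le1/|\Im\omega|$ by the Schwarz--Pick lemma. Each
root of $R$ adds at most $1/|\Im\omega|$ to the gradient.
\end{proof}

Factor the polynomial of (\ref{V}) as $V=WV_1$, where $W$ is real with
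only real roots and $V_1>0$ on $\R$. By (\ref{signs}), $\deg V_1\le q$, so
(\ref{grad}) holds for $V_1$. The polynomial $b=a+n$ is nonnegative on
$\R$. Define
\begin{equation}\label{AB}
A=WQ,\qquad B=bA-W=W\,\frac{nx-y}{p}.
\end{equation}
On $\R$ we have $\Im A=W^2V_1/|p|^2\ge0$ and $\Im B=b\,\Im A\ge0$. Both
functions are $O(\omega^{2r})$. Also $B\not\equiv0$, since $p=bx$ would
have a root in $\overline{\C_-}$. Hence Lemma \ref{tame} applies to $A$
and to $B$.

\medskip\noindent{\bf Local estimates.}
Put $\Gamma=n^2V_1^\#A^\#$. For $\frac12\le t<1$, let
\[
\nu(t)=\big(qn\sqrt{1-t}\,\big)^{1/2},\qquad
\ell(t)=\frac{\nu(t)\sqrt{1-t^2}}n,
\]
and write $\omega_t=t-i\ell(t)$ and $I_t=[t-\ell(t),t+\ell(t)]$. Note that
$\ell(t)/(1-t)\le\sqrt2\,q/\nu(t)$.

\begin{lemma}\label{local}
There is an absolute constant $C_0$ such that $n\sqrt{1-t}\ge C_0q$
implies
\[
\Big|\frac{p'}{p}(\omega_t)\Big|\ge\frac{n}{2\sqrt{1-t^2}},\qquad
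|p(\omega_t)|^2\ge\Gamma(\omega_t),\qquad
\min_{I_t}|p|^2\le e^{4\nu(t)}\,\Gamma(\omega_t).
\]
\end{lemma}

\begin{proof}
Take any sequence of chains, stabilizing controllers and points $t$ with
$n\sqrt{1-t}/q\to\infty$. It suffices to prove the three inequalities
along a subsequence. We have $\nu/q\to\infty$, $\ell/(1-t)\to0$ and
$n\sqrt{1-t}\le\nu^2$.

We use two facts. First, fix a hyperbolic radius, and let $F$ be $A$ or
$B$. On a disc in $\C_-$ of that radius, $\log F^\#$ varies by $O(q)$, and
the mean of $\log(F^\#/|F|)\ge0$ is $O(q)$. This follows from Lemma
\ref{tame}, since each Blaschke factor contributes a bounded amount to the
mean. Second, by Harnack's theorem, harmonic functions that are locally
uniformly bounded above and converge in measure to a finite limit converge
locally uniformly to a harmonic function.

With $z=\omega+\sqrt{\omega^2-1}$ and $|z|>1$, we have
\begin{equation}\label{b}
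b=\frac{\omega z^n}{2\sqrt{\omega^2-1}}
\Big(1-z^{-2n}+2nz^{-n}\frac{\sqrt{\omega^2-1}}\omega\Big).
\end{equation}

\smallskip\noindent\emph{Step 1. For each fixed $\eta>0$, eventually
$|b|A^\#>B^\#$ at $t-i\eta\ell$.}

The ratio $|b|A^\#/B^\#$ tends to infinity down the vertical line through
$t$, because $B/A=n-y/x$ is bounded at infinity. If the claim fails, then
along a subsequence the ratio equals $1$ at a point $\omega'=t-i\rho$ with
$\rho\ge\eta\ell$. Let $\mu=n\rho/|\omega'^2-1|^{1/2}$. This expression
increases with $\rho$, so eventually $\mu\ge\eta\nu/2$.

Consider the disc $\omega=\omega'+\rho v$, $|v|<\frac12$. On it,
$d(n\log z)/dv=n\rho/\sqrt{\omega^2-1}$ has modulus $\asymp\mu$. Since
$\log|z|$ is positive and harmonic in $\C_-$, Harnack's gradient estimate
gives $|z|^n\ge e^{c\mu}$ there. Treating the cases $\rho\le1-t$ and
$\rho\ge1-t$ separately, we also find
$n|\omega^2-1|^{1/2}/|\omega|\le C(\nu^2+\mu)$. So the last factor in
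(\ref{b}) tends to $1$. Along a subsequence,
$\mu^{-1}\log|b/b(\omega')|$ therefore converges locally uniformly to a
nonconstant harmonic function $H(v)$ with $H(0)=0$.

Now $W=bA-B$, and the zero set of $H$ has measure zero. By the first fact,
$\mu^{-1}\log(|W|/B^\#(\omega'))$ is locally bounded above and converges
in measure to $\max(H,0)$. These functions are harmonic, because $W$ has
only real roots. But $\max(H,0)$ is not harmonic, which contradicts the
second fact.

\smallskip\noindent\emph{Step 2. The first two inequalities.}

Use the variable $u=(\omega-t)/\ell$. By (\ref{b}),
$\nu^{-1}\log|b/n|\to|\Im u|$ locally uniformly in $\C_-$. Since $\eta$ in
Step 1 is arbitrary, $B^\#(\omega_t)\le e^{o(\nu)}nA^\#(\omega_t)$. The
two facts, applied to $W=bA-B$, now give
\begin{equation}\label{Wlim}
\frac1\nu\log\frac{|W|}{nA^\#(\omega_t)}\longrightarrow|\Im u|
\end{equation}
locally uniformly in $\C_-$, together with derivatives.

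By (\ref{AB}), $|p|=x^\#|W|/A^\#$ in $\C_-$, and $x^\#$ increases in the
downward direction. By (\ref{Wlim}) and (\ref{grad}), the downward
derivative of $\log|p|$ at $\omega_t$ is at least
$((1-o(1))\nu-q)/\ell$. This gives the first inequality. Next, on $\R$ we
have $|A|\ge\Im A=W^2V_1/|p|^2$. Taking Poisson integrals of logarithms,
$|p|^2\ge|W|^2V_1^\#/A^\#$ in $\C_-$. Eventually
$|W(\omega_t)|\ge nA^\#(\omega_t)$ by (\ref{Wlim}), which gives the second
inequality.

\smallskip\noindent\emph{Step 3. Eventually $n|\Im Q|\ge e^{-2\nu}$ at
some point of $I_t$.}

Since $Q=A/W$, we know that $\nu^{-1}\log|nQ|\to-|\Im u|$ locally in
measure in $\C_-$. We also need a bound up to the real axis. Let
$u=\xi-i\eta$ with $|u|<1$ and $\eta>0$. Because $W$ has only real roots,
$\eta\,\partial_\eta\log|W|$ increases with $\eta$. By (\ref{Wlim}) it is
at most $2\nu$ at $\eta=1$, and so
$|W|\ge\eta^{2\nu}e^{\nu/2}nA^\#(\omega_t)$. By (\ref{grad}),
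$|A|\le(e/\eta)^qA^\#(\omega_t)$. Hence $|nQ|\le\eta^{-3\nu}$.

Suppose that the claim fails along a subsequence, and put
\[
f(u)=nQ(t+\ell u)-\frac n\pi\int_{-1}^1\frac{\Im Q(t+\ell v)}{u-v}\,dv,
\qquad u\in\C_- .
\]
The integral term is at most $e^{-2\nu}/\eta$ in modulus. The imaginary
part of $f$ vanishes on $(-1,1)$, so $f$ extends by reflection to the unit
disc. There, the subharmonic functions $\nu^{-1}\log|f|$ converge in
measure to $-|\Im u|$. They have the integrable majorant
$1+3\log(1/|\Im u|)$. Pass to a subsequence converging almost everywhere.
By Fatou's lemma, $-|\Im u|$ is at most its mean over the disc of radius
$\frac12$ about $u$, for almost every small $u$. By continuity the same
holds at $u=0$, where it is false. This proves the claim.

Let $v\in I_t$ be a point given by Step 3. Then
\[
|p(v)|^2=\frac{|W(v)|V_1(v)}{|\Im Q(v)|}
\le ne^{2\nu}\,|W(v-i\ell)|\,V_1^\#(v-i\ell)
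\le e^{(3+o(1))\nu}\,\Gamma(\omega_t)
\]
by (\ref{Wlim}) and (\ref{grad}). This is the third inequality.
\end{proof}

\noindent{\bf Counting the poles near $\omega=1$.}
Let $\mathcal N(\delta)$ be the number of roots $\zeta$ of $p$, with
multiplicity, such that $|\zeta-1|\le\delta$. Put
$\Theta=\max_{\delta>0}\mathcal N(\delta)/\sqrt\delta$. Summation by parts
gives
\begin{equation}\label{tail}
\sum_{|\zeta-1|\ge\rho}\frac1{|\zeta-1|}\le\frac{2\Theta}{\sqrt\rho}
\qquad(\rho>0).
\end{equation}

\begin{lemma}\label{count}
There is an absolute constant $C_1\ge2C_0$ such that
$n\sqrt\sigma\ge C_1q$ implies $\Theta\le Cn$.
\end{lemma}

\begin{proof}
Let $\delta\ge\sigma$ attain the maximum that defines $\Theta$. Since
$\deg p\le2n$, we may assume $\delta<\frac18$. For large $C_1$ and
$\frac12\le t\le1-\delta$, Lemma \ref{local} applies and
$(q/n)^2\le\ell(t)\le(1-t)/2$.

Let $J=[\frac12,1-2\delta]$ and $\omega'=\omega_{1-\delta}$. Let
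$\mathcal G$ be the Green function of the complement of $J$ in the sphere,
and let $\chi$ be the harmonic measure on $J$ seen from $\omega'$. The
Poisson--Jensen formula reads
\begin{equation}\label{PJ}
\sum_\zeta\mathcal G(\omega',\zeta)=(n+m)\,\mathcal G(\omega',\infty)
+\int_J\log\Big|\frac{p(t)}{p(\omega')}\Big|\,d\chi(t).
\end{equation}
The disc $|\omega-1|<2\delta$ misses $J$, and
$|\omega'-1|\le\sqrt2\,\delta$. So the left side is at least
$c\,\mathcal N(\delta)=c\,\Theta\sqrt\delta$. Also
$\mathcal G(\omega',\infty)\le C\sqrt\delta$. By Harnack's inequality,
$\chi$ is comparable to the harmonic measure seen from $1$, whose density
is
\[
\frac{\sqrt\delta}{\pi(1-t)\sqrt{(t-\frac12)(1-2\delta-t)}} .
\]
For $i\ge1$, put $d_i=2^i\delta$ and $J_i=\{t\in J:d_i\le1-t\le2d_i\}$.
Every interval $I\subset J_i$ then satisfies
\begin{equation}\label{hm}
\chi(I)\le C\sqrt{\delta|I|}\,/d_i .
\end{equation}

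For $t\in J$, join $\omega_t$ to $\omega'$ by two vertical segments and a
horizontal segment at depth $1-t$. Since $1-t=(\nu(t)/q)^4(q/n)^2$, the
bound (\ref{grad}) gives
\[
|\log\Gamma(\omega_t)-\log\Gamma(\omega')|
\le2q\big(1+8\log(\nu(t)/q)\big)\le16\,\nu(t).
\]
The last two inequalities of Lemma \ref{local} therefore imply
\[
\log\Big|\frac{p(t)}{p(\omega')}\Big|\le C\nu(t)+\int_{I_t}|p'/p| .
\]
We integrate the two terms against $\chi$.

On $J_i$ we have $\nu\le C2^{i/4}n\sqrt\delta$, and
$\chi(J_i)\le C2^{-i/2}$. So $\int\nu\,d\chi\le Cn\sqrt\delta$.

For the second term, note that on $J_i$ we have $\ell\le C\epsilon_id_i$,
where $\epsilon_i=C_1^{-1/2}(\sigma/d_i)^{1/4}$. By Fubini's theorem and
(\ref{hm}),
\[
\int_{J_i}\int_{I_t}|p'/p|\;d\chi(t)\le
C\sqrt{\frac{\delta\epsilon_i}{d_i}}\int_{1-3d_i}^{1}|p'/p| .
\]
Each root within $6d_i$ of $1$ contributes at most $C\log(2+d_i/\sigma)$
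to the last integral, because its imaginary part is at least $\sigma$. By
(\ref{tail}), the other roots contribute at most $C\Theta\sqrt{d_i}$ in
all. The sum over $i$ of the left sides is thus at most
\[
CC_1^{-1/4}\,\Theta\sqrt\delta\,\sum_{i\ge1}(\sigma/d_i)^{1/8}
\log(2+d_i/\sigma)\le CC_1^{-1/4}\,\Theta\sqrt\delta .
\]
Now (\ref{PJ}) gives $c\,\Theta\le Cn+CC_1^{-1/4}\Theta$, with $c$ and $C$
independent of $C_1$. The lemma follows on taking $C_1$ large.
\end{proof}

We can now finish. If $n\sqrt\sigma<C_1q$, there is nothing to prove.
Otherwise put $t=1-(C_0q/n)^2$, so that $1-t\le\sigma/4<\frac12$. Every
root $\zeta$ of $p$ satisfies
$|\omega_t-\zeta|\ge|t-\zeta|\ge|\zeta-1|/2$. By Lemma \ref{local},
(\ref{tail}) and Lemma \ref{count},
\[
\frac{n^2}{2\sqrt2\,C_0q}\le\Big|\frac{p'}p(\omega_t)\Big|
\le\frac{4\Theta}{\sqrt\sigma}\le\frac{Cn}{\sqrt\sigma}.
\]
Hence $\sigma\le Cq^2/n^2$, and Theorem \ref{thm2} is proved.

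\section{Concluding Remarks}\label{conclusions}

For two masses, the least stabilizing order $N$ coincides with $2N-2$, the
last order before arbitrary pole placement. This is why \cite{HO} found a
single nontrivial order. For longer uniform chains the two separate, and
the best rate grows quadratically between them, from order $N^{-2}$ to
order one. Equivalently, for $0<\lambda\le1$, the least order $m$ that
achieves the rate $\lambda$ satisfies $m-N+1\asymp1+N\sqrt\lambda$. Only
the last nontrivial order is covered by the one-constraint theory of
\cite{BGMO}.

For $m<2N-2$ we have determined the optimal rate only up to a constant
factor. The upper constant comes from a compactness argument and is not
explicit. The exact optimizers at these orders remain to be found, and our
proofs do not cover unequal masses or springs.

The designs of Sections \ref{top} and \ref{middle} have poles of high
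multiplicity. The sensitivity to perturbations observed in \cite{HO} must
therefore be expected for them too. The upper bounds apply to every
controller of the given order, so they also limit any design that gives up
speed for robustness.

\begin{thebibliography}{9}

\bibitem{BGMO}
V.~D. Blondel, M. G\"urb\"uzbalaban, A. Megretski and M.~L. Overton.
Explicit solutions for root optimization of a polynomial family with one
affine constraint. \emph{IEEE Trans. Automat. Control} 57 (2012),
3078--3089.

\bibitem{Che}
A.~V. Chekhonadskikh. Extremal pole placement in control systems with a
low order controller. \emph{Avtomatika i Telemekhanika} (2014), no.~10,
6--24.

\bibitem{DRS}
S. Debus, C. Riener and R. Schabert. Slices of stable polynomials and
connections to the Grace--Walsh--Szeg\H o theorem. arXiv:2402.05905, 2024.

\bibitem{DLLS}
A. Dijksma, H. Langer, A. Luger and Yu. Shondin. A factorization result
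for generalized Nevanlinna functions of the class $N_\kappa$.
\emph{Integral Equations Operator Theory} 36 (2000), 121--125.

\bibitem{EGGO}
J. Eaton, S. Grundel, M. G\"urb\"uzbalaban and M.~L. Overton. Polynomial
root radius optimization with affine constraints. \emph{Math. Program.}
165 (2017), 509--528.

\bibitem{HO}
D. Henrion and M.~L. Overton. Maximizing the closed loop asymptotic decay
rate for the two-mass-spring control problem. arXiv:math/0603681, 2006.

\bibitem{Sze}
G. Szeg\H o. \emph{Orthogonal Polynomials}, 4th edition. American
Mathematical Society, 1975.

\bibitem{Wag}
D.~G. Wagner. Multivariate stable polynomials: theory and applications.
\emph{Bull. Amer. Math. Soc.} 48 (2011), 53--84.

\bibitem{WLH}
Q.-G. Wang, T.~H. Lee and J.-B. He. Towards minimal-order stabilizers for
all-pole plants. \emph{Systems Control Lett.} 31 (1997), 49--57.

\end{thebibliography}

\end{document}
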